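# The price of overestimating the rank in generalized phase retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

When the rank of an unknown matrix is uncertain, it is common to optimize over a variety of matrices of somewhat larger rank. Levin's thesis on optimization over varieties reports an experiment in which this appears to create spurious local minima. The task there is to recover an $n\times n$ matrix of rank one by least squares from $m$ measurements $(a_i^TX^*b_i)^2$, with Gaussian $a_i,b_i$. We determine when such minima exist, with probability tending to one as $n\to\infty$. We assume $m$ is at most polynomial in $n$ and at least $2nk$, where $k$ is the rank bound.

For $k=1$, spurious local minima disappear at a sample size of order $n\log^3n$. For every $2\le k\le n$, they disappear at the sharp threshold $\frac12n^2\log^2n$. Thus, overestimating the rank by one nearly squares the number of measurements needed for a benign landscape.

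For fixed $k\ge2$ and $Cn\log^3n\le m\le cn^2$, we also show that there are at least $(m/n)^{cn^2/m}$ spurious local minima, and that their largest error is $n/m$ up to logarithmic factors. They are local minima on the variety itself, so no lift removes them.

# Chapter 1. Overestimating the rank: background, results, and tools

## 1.1 Introduction

Suppose $X^*=uv^T$ is unknown, where $u,v\in\mathbb R^n$ are unit vectors, and we observe $(a_i^TX^*b_i)^2$ for independent $a_1,b_1,\dots,a_m,b_m\sim\mathcal N(0,I_n)$. To recover $\pm X^*$, we can minimize

$$f(X)=\frac1{4m}\sum_{i=1}^m\big[(a_i^TXb_i)^2-(a_i^TX^*b_i)^2\big]^2$$

over the variety $\mathcal M_{\le k}$ of $n\times n$ matrices of rank at most $k$.

Up to scaling, this is the motivating example of Levin's thesis [4, Sec. 1.1]. With $n=20$ and $m=5n^2$, gradient descent at rank $10$ stopped at a bad point, which Levin suspected to be a local minimum. The thesis and its sequel [5] go on to study smooth parametrizations, or lifts, of $\mathcal M_{\le k}$. In particular, the thesis gives a regularized lift whose local minima all correspond to local minima on the variety. We ask when, on this example, that guarantee can be improved to recovery of $\pm X^*$.

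Earlier work points in both directions. If the signs of $a_i^TX^*b_i$ are known, then $m\gtrsim kn\log n$ gives a benign landscape for every $k\ge1$ [10], so one extra rank costs little. For ordinary Gaussian phase retrieval in dimension $d$, the landscape is benign once $m\gtrsim d\log d$ [12, 1], and overparametrization can improve it [9]. On the other hand, McRae and Zhang [11] design linear measurements for which a larger rank creates spurious local minima. For random measurements they give numerical evidence and leave the analysis open. Phaseless bilinear measurements have been studied through convex programming [3] and through a surrogate landscape [6]. We know of no earlier landscape theorem for $f$.

Call a local minimum *spurious* if $f>0$ there. Call the landscape *benign* if $\pm X^*$ are its only second order critical points (Defn. 1). The *error* of $X$ is $\min_\pm\|X\pm X^*\|_F$. Throughout, $n\to\infty$, $m=m(n)$ is at most polynomial in $n$, logarithms are natural, and "w.h.p." means with probability tending to one.

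**Theorem 1.1 (Correct rank).** *Let $k=1$. There is an absolute constant $C$ such that:*

- *(a) If $2n\le m\le\frac1{100}n\log^3n$, then w.h.p. there is a spurious local minimum.*
- *(b) If $m\ge Cn\log^3n$, then w.h.p. the landscape is benign.*

**Theorem 1.2 (Overestimated rank).** *Let $2\le k\le n$, where $k$ may depend on $n$, and fix $\delta>0$.*

- *(a) If $2nk\le m\le(\frac12-\delta)n^2\log^2n$, then w.h.p. there is a spurious local minimum.*
- *(b) If $m\ge(\frac12+\delta)n^2\log^2n$, then w.h.p. the landscape is benign.*

**Theorem 1.3 (Number and size).** *Fix $k\ge2$. There are $c,C>0$, depending only on $k$, such that the following hold w.h.p. when $Cn\log^3n\le m\le cn^2$.*

- *(a) At least $(m/n)^{cn^2/m}$ spurious local minima have error at least $cn/m$.*
- *(b) Every second order critical point has error at most $Cn\log^3n/m$.*

In the scaling of Levin's experiment, $m=5n^2$ and $k=n/2$, the correct rank is therefore benign for large $n$ while the overestimated rank is not. At $m=n\log^4n$, rank one is benign, while rank two has at least $\exp(n/\log^4n)$ spurious local minima with error at least $c/\log^4n$.

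No lift repairs this. Every preimage of a local minimum under a continuous lift is a local minimum [4, Prop. 2.1]. It remains one after adding a nonnegative regularizer that vanishes there. In particular, balanced factorizations of our minima are spurious for the regularized cost in [4, Eq. (2.86)].

The gap between the thresholds comes from the singularity of $\mathcal M_{\le k}$ at $X^*$ when $k\ge 2$. Our minima fit some measurements with the wrong sign. On $\mathcal M_{\le1}$, changing one sign takes a step of size about $n^{-1/2}$. On $\mathcal M_{\le2}$, the direction $a_ib_i^T$ is available, and a step of size about $n^{-1}$ suffices. The idea of perturbing along the largest measurement is due to Liu, Wang and Wu [7], who used it to disprove local convexity and one-point convexity in ordinary phase retrieval.

The rest of this chapter collects our tools. Chap. 2 proves part (a) of each theorem, and Chap. 3 proves part (b).

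## 1.2 Preliminaries

### 1.2.1 Notation and optimality conditions

We write $\hat{\mathbb E}$ for the average over $i=1,\dots,m$ and usually drop the index $i$. We write $\mathbb E$ for expectation over a fresh pair $(a,b)$, and $\|\cdot\|_*$ for the nuclear norm. Set

$$\alpha=a^Tu,\qquad\beta=b^Tv,\qquad g=\alpha\beta,\qquad z(X)=a^TXb.$$

With $z=z(X)$, we have

$$Df(X)[Z]=\hat{\mathbb E}\,(z^3-g^2z)\,z(Z),\qquad D^2f(X)[Z,Z]=\hat{\mathbb E}\,(3z^2-g^2)\,z(Z)^2.$$

**Definition 1.** A point $X\in\mathcal M_{\le k}$ is *second order critical* (2-critical) if $Df(X)[Z]=0$ and $D^2f(X)[Z,Z]\ge0$ whenever the line $X+\mathbb RZ$ lies in $\mathcal M_{\le k}$.

Local minima satisfy this condition, as do 2-critical points in the sense of [4, Defn. 7]. The admissible directions include $X$, and $xw^T$ whenever $x\in\operatorname{col}(X)$ or $w\in\operatorname{row}(X)$.

For unit vectors $x,w$, Gaussian moment computations give

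$$\begin{aligned}
\mathbb E\,z(X)^4&=3\|X\|_F^4+6\|X^TX\|_F^2,\\
\mathbb E\,z(X)^2z(xw^T)^2&=\|X\|_F^2+2\|X^Tx\|^2+2\|Xw\|^2+4(x^TXw)^2.
\end{aligned}\tag{1.1}$$

For $X$ near $X^*$, we put $D=X-X^*$, $\epsilon=\|D\|_F$ and $d=z(D)$. Then $f(X)=\frac14\hat{\mathbb E}\,d^2(d+2g)^2$ and $\mathbb E\,g^2d^2\ge\epsilon^2$.

Let $\tilde a=a-\alpha u$, $\tilde b=b-\beta v$, and $M=\sqrt{2\log m}$. The following standard facts hold w.h.p.:

- All $|\alpha_i|,|\beta_i|$ are at most $M$, and each fixed empirical moment of $(\alpha,\beta)$ is within $o(1)$ of its mean.
- All of $a_i,b_i,\tilde a_i,\tilde b_i$ have squared norm $(1+o(1))n$.
- The two largest values of $|g_i|$ are $(1+o(1))\log m$. This is because $e^{-r-O(\log r)}\le\mathbb P(|g|>r)\le e^{-r}$.

We work on these events and on those of the lemmas below. Constants $C$ may change from line to line.

### 1.2.2 Empirical laws

**Lemma 1.4.** *Suppose $m/(nk)\to\infty$. W.h.p., uniformly over $Y,Z$ of rank at most $2k$ and Frobenius norm at most $2$, the empirical law of $(g,z(Y),z(Z))$ is within $o(1)$ of its true law in the bounded-Lipschitz metric. Consequently, if $\psi$ is a fixed polynomial in these three variables and $I$ is a set of $o(m)$ indices, then:*

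- *(i) If $\psi\ge0$, then $\hat{\mathbb E}\,\psi1_{I^c}\ge\mathbb E\psi-o(1)$.*
- *(ii) If $\hat{\mathbb E}\,|\psi|^p1_{I^c}=O(1)$ for a fixed $p>1$, then $\hat{\mathbb E}\,\psi1_{I^c}=\mathbb E\psi+o(1)$.*

*Proof.* Fix a bounded 1-Lipschitz test function. By symmetrization and the vector contraction inequality [8], the expected supremum of its deviation is at most

$$\frac{C\sqrt k}{m}\,\mathbb E\Big\|\sum_ia_ib_i^T\Big\|_{op}\le C\sqrt{nk/m}.$$

The true laws have uniformly bounded moments of every order, so they are uniformly tight. By Arzelà–Ascoli, finitely many test functions then control the metric to any given accuracy.

Removing $o(m)$ indices changes the empirical law by $o(1)$. Along any sequence of choices of $Y,Z,I$, pass to a subsequence on which the true laws converge weakly, and hence with all moments. Then (i) is Fatou's lemma and (ii) follows from uniform integrability. □

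**Corollary 1.5.** *Suppose $m/(nk)\to\infty$, $X\in\mathcal M_{\le k}$ and $\epsilon=o(1)$. For fixed $\eta>0$,*

$$\hat{\mathbb E}\,g^2d^21_{|d|\le\eta|g|}\ge\mathbb E\,g^2d^2-o(\epsilon^2).$$

*Moreover, the indices with $|d|\le|g|$ contribute at least $(1-o(1))\epsilon^2$ to $f(X)$.*

*Proof.* Apply Lemma 1.4 to $D/\epsilon$. Since $g$ has no atom at zero, only $o(m)$ indices have $|d|>\eta|g|$, so (i) gives the first claim. On the other indices $(d+2g)^2/4\ge(1-\eta)g^2$. Letting $\eta\to0$ gives the second claim. □

### 1.2.3 Interpolation

High empirical moments of $z(X)$ need not be uniformly bounded, because $X$ can align with a few measurements. We will handle these measurements by prescribing the values of our test directions on them.

Suppose $\rho=m/n\to\infty$, and set $t=\log^2\rho$. Let $A_I$ be the matrix with rows $a_i^T$, $i\in I$. The *spikes* of a vector $x$ are the indices with $|a_i^Tx|>t\|x\|$. We call $x$ *$r$-tame off $I$* if $\|x\|\le r$ and $|a_i^Tx|\le tr$ for all $i\notin I$. We use the same terms for the $b_i$.

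**Lemma 1.6.** *W.h.p. the following hold, as do their analogs for the $b_i$.*

- *(a) If $|I|\le n/t$, then $\|A_IA_I^T/n-\mathrm{Id}\|_{op}\le1/3$. Every vector has at most $2n/t^2$ spikes.*
- *(b) If $x$ is $r$-tame off $I$, then $\hat{\mathbb E}\,(a^Tx)^{16}1_{I^c}\le Cr^{16}$.*
- *(c) If $|I|\le2n/t^2$, then $\sum_{i\in I}\alpha_i^2=o(n)$.*
- *(d) If $|I|\le n/(2t)$ and $y\in\mathbb R^I$, there is an $h$ with $A_Ih=y$ that is $(3\|y\|/\sqrt n)$-tame off $I$.*

*Proof.* The first claim in (a) is the usual Gaussian restricted isometry bound. It fails with probability $e^{-cn}$ for each set, and there are $e^{o(n)}$ sets. A set of $\lfloor2n/t^2\rfloor+1$ spikes would contradict it.

For (b), symmetrization and contraction bound the expected deviation of $\hat{\mathbb E}\min(|a^Tx|,t)^{16}$ over the unit ball by $Ct^{15}/\sqrt\rho=o(1)$.

For (c), the sum is at most $t|I|+\sum_i\alpha_i^21_{\alpha_i^2>t}$. The last term has mean $O(me^{-t/4})=o(n)$.

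For (d), we use the iteration of Candès and Tao [2, Lemma 2.2]. Let $J_0=\emptyset$, and let $h_1$ be the least-norm solution of $A_Ih_1=y$. Then $\|h_1\|\le\frac32\|y\|/\sqrt n$. Given $h_l$, let $J_l$ be its set of spikes outside $I\cup J_{l-1}$. Let $h_{l+1}$ be the least-norm solution of

$$A_Ih_{l+1}=0,\qquad A_{J_l}h_{l+1}=-A_{J_l}h_l.$$

The vector $h_l$ lies in the row space of $A_{I\cup J_{l-1}}$. Applying (a) to $I\cup J_{l-1}\cup J_l$ gives

$$\|A_{J_l}h_l\|\le\frac{n/3}{\sqrt{2n/3}}\|h_l\|,\qquad\text{so}\qquad\|h_{l+1}\|\le\tfrac12\|h_l\|.$$

Set $h=\sum_lh_l$ and fix $i\notin I$. Whenever $i\in J_l$, the terms $a_i^Th_l$ and $a_i^Th_{l+1}$ cancel. These pairs do not overlap, and each remaining term is at most $t\|h_l\|$ in absolute value. Thus $h$ is $2\|h_1\|$-tame off $I$. □

Expanding any matrix $Z$ in its SVD and using (a), we also obtain

$$\sum_{i\in I}|z_i(Z)|\le2n\|Z\|_*\qquad\text{whenever }|I|\le n/t.\tag{1.2}$$

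# Chapter 2. Constructing spurious local minima

Each summand of $f$ has two wells, at $z_i=\pm g_i$. In this chapter, we first trap one measurement in the wrong well, which gives the lower bounds on the thresholds. We then trap many at once.

## 2.1 Flipping one sign

Let $i$ and $j$ index the largest and second largest values of $|g_l|$. Consider the test points

$$W=X^*-2\alpha_i\frac{\tilde a_iv^T}{\|\tilde a_i\|^2}\in\mathcal M_{\le1},\qquad X_\theta=X^*-\theta g_i\frac{\tilde a_i\tilde b_i^T}{\|\tilde a_i\|^2\|\tilde b_i\|^2}\in\mathcal M_{\le2}.$$

They satisfy $z_i(W)=-g_i$ and $z_i(X_\theta)=(1-\theta)g_i$. Define

$$\gamma=\frac{n^2\log^2m}{m},\qquad V(\theta)=\theta^2+\frac\gamma4\theta^2(2-\theta)^2.$$

**Lemma 2.1.** *For fixed $\theta>0$, w.h.p.*

$$f(W)\le(24+o(1))\frac{\log m}n,\qquad f(X_\theta)=(1+o(1))\frac{\log^2m}{n^2}V(\theta),$$

*and $z_j$ has the sign of $g_j$ at both points.*

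*Proof.* Condition on all $(\alpha_l,\beta_l)$ and on $(a_i,b_i)$. For $l\ne i$, we have $d_l=\epsilon\beta_l\xi_l$ at $W$ and $d_l=\epsilon\xi_l\omega_l$ at $X_\theta$. Here the $\xi_l,\omega_l$ are independent standard Gaussians and $\epsilon=o(1)$. This gives the claim about $z_j$.

Add an independent dummy term for $l=i$ and apply the law of large numbers. The indices $l\ne i$ contribute $(3+o(1))\epsilon^2$ to $f(W)$, where $\epsilon^2\le(8+o(1))\log m/n$. They contribute $(1+o(1))\epsilon^2$ to $f(X_\theta)$, where $\epsilon^2=(1+o(1))\theta^2g_i^2/n^2$. Index $i$ contributes $0$ and $g_i^4\theta^2(2-\theta)^2/(4m)$, respectively. □

**Lemma 2.2.** *If $m\ge2nk$, then almost surely $f$ is coercive on $\mathcal M_{\le k}$ and vanishes there only at $\pm X^*$.*

*Proof.* This is a dimension count, as in [15]. For $X\ne\pm X^*$, the polynomial $z(X)^2-g^2=z(X-X^*)z(X+X^*)$ in $(a,b)$ is nonzero. Hence the pairs consisting of such an $X$ and data with $f(X)=0$ form a semialgebraic set of dimension at most $k(2n-k)+(2n-1)m<2nm$. Its projection to the data has measure zero.

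The same count shows that no nonzero $X\in\mathcal M_{\le k}$ has $z_l(X)=0$ for all $l$. Since $\mathcal M_{\le k}$ is a closed cone, coercivity follows. □

*Proof of Thms. 1.1(a) and 1.2(a).* Minimize $f$ over

$$K=\{X\in\mathcal M_{\le k}:z_i(X)g_i\le0,\ z_j(X)g_j\ge0\}.$$

This set excludes $\pm X^*$, so by Lemma 2.2 the minimum is attained and positive. If either constraint is active, then $f\ge(1-o(1))\log^4m/(4m)$. By Lemma 2.1, a point of $K$ has smaller cost in each of these cases:

- For $k=1$ and $m\le n\log^3n/100$, take $W$.
- For $k\ge2$ and $m\le n^2\log^2n/5$, take $X_2$, noting that $m/\log^2m\le n^2/20$.

In these cases neither constraint is active at the minimizer, so it is a spurious local minimum.

It remains to treat $k\ge2$ and $\frac15\le m/(n^2\log^2n)\le\frac12-\delta$. Now $8+\delta\le\gamma\le21$ for large $n$, so $V'(3/2)=3-3\gamma/8\le-3\delta/8$. (The value $3/2$ also appears in [7].) Thus there are constants $\theta>3/2$ and $c>0$ with $V(\theta)\le V(3/2)-c$. Minimize $f$ over the compact set

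$$K'=\{X\in\mathcal M_{\le k}:\epsilon\le n^{-1/2},\ d_i/g_i\le-3/2\},$$

which contains $X_\theta$.

If $\epsilon=n^{-1/2}$, Cor. 1.5 gives $f(X)\ge1/(2n)>f(X_\theta)$. If $d_i/g_i=-3/2$, then $\epsilon\ge(\frac32-o(1))|g_i|/n$. Adding the contribution of index $i$ to the bound in Cor. 1.5, we get

$$f(X)\ge\frac{\log^2m}{n^2}\big(V(3/2)-o(1)\big)>f(X_\theta).$$

Again neither constraint is active at the minimizer, and its cost is positive. □

## 2.2 Flipping many signs

The preceding argument needs the total cost of the flips to be smaller than the barrier of a single summand. To go beyond that, we temporarily reward wrong signs. We then show that the reward is locally constant at the resulting minimizer.

*Proof of Thm. 1.3(a).* W.h.p. the set $\mathcal G=\{i:1\le|g_i|\le2\}$ contains a constant fraction of the indices. Let $j=\lfloor c_1n^2/m\rfloor$, where $c_1$ is a small constant and $m\le c_1n^2$. The constants $C$ below depend on $k$ but not on $c_1$. Note that $j=o(n/t)$.

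Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[-\frac14,\infty)$. For any $I\subset\mathcal G$ of size $j$, define

$$f_I(X)=f(X)+\frac\eta m\sum_{i\in I}\chi(z_i/g_i)=\frac1m\sum_{i=1}^m\ell_i(z_i).$$

Choose the constant $\eta>0$ so that $\eta|\chi'|\le1/16$ and $\eta|\chi''|\le1/4$. Then, for $i\in I$,

$$z_i/g_i\in[-\tfrac12,-\tfrac14]\quad\Longrightarrow\quad|\ell_i'(z_i)|\ge\tfrac18,\quad\ell_i''(z_i)\le0.\tag{2.1}$$

*Step 1: a minimizer near $X^*$.* By Lemma 1.6(d), there are $x,w$ with $a_i^Tx=-2g_i$ and $b_i^Tw=1$ on $I$, both $C\sqrt{j/n}$-tame off $I$. At $X^*+xw^T$, the indices in $I$ contribute nothing to $f_I$. By Lemma 1.6(b), the others contribute at most $Cj^2/n^2$.

Let $X$ minimize $f_I$ on $\mathcal M_{\le k}\cap\{\epsilon\le\sqrt{j/n}\}$. By Cor. 1.5,

$$f(X)\le f_I(X)\le Cj^2/n^2,\qquad\epsilon\le Cj/n.\tag{2.2}$$

In particular, $X$ is a local minimum of $f_I$ on $\mathcal M_{\le k}$, and $\hat{\mathbb E}z^4\le C$.

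*Step 2: no $i\in I$ satisfies the hypothesis of (2.1).* Suppose one does. Let $\sigma$ be the $k$th singular value of $X$, and now let $x,w$ be corresponding unit singular vectors. Since $k\ge2$, we have $\sigma\le\epsilon$.

Let $J$ consist of $I$ and the spikes of $x$ and $w$. Lemma 1.6(d) gives $p,p'$, both $3$-tame off $J$, with

$$a_i^Tp=\sqrt n,\qquad b_i^Tp'=-\sqrt n\operatorname{sign}\ell_i'(z_i),\qquad a_l^Tp=b_l^Tp'=0\quad(l\in J\setminus\{i\}).$$

The curve $X(\tau)=X-\sigma xw^T+(\sqrt\sigma x+\tau p)(\sqrt\sigma w+\tau p')^T$ lies in $\mathcal M_{\le k}$. The second derivative of $f_I$ along it at $\tau=0$ is

$$\hat{\mathbb E}\Big[\sigma\,\ell''(z)\,z(pw^T+xp'^T)^2+2\ell'(z)\,z(pp'^T)\Big].$$

By (2.1), index $i$ contributes at most $-n/(4m)$. The other indices in $J$ contribute zero. Off $J$, we have $\ell''\le3z^2$ and $|\ell'|=|z^2-g^2||z|$. Hölder's inequality and Lemma 1.6(b) bound that contribution by $C(\sigma+\sqrt{f(X)})\le Cc_1n/m$. For small $c_1$ the total is negative, a contradiction.

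Thus $f_I-f$ is constant near $X$, and $X$ is a local minimum of $f$.

*Step 3: error and count.* Let $F=\{i\in\mathcal G:z_i/g_i<-\frac12\}$. Each index of $I\setminus F$ costs $\eta/m$ in $f_I$. By (2.2), $|I\setminus F|\le Cc_1j\le j/2$ for small $c_1$.

On $F$ we have $|d_i|\ge1$. By (1.2), every subset of $F$ of size at most $n/t$ has size at most $Cn\epsilon\le Cj$. Since $Cj<\lfloor n/t\rfloor$, this applies to $F$ itself, giving

$$j/2\le|F|\le Cn\epsilon\le Cj.$$

Hence $X$ has error $\epsilon\ge cn/m$, and $f(X)>0$ by Cor. 1.5.

Finally, fix one such $F$. The fraction of sets $I$ with $|I\cap F|\ge j/2$ is at most

$$2^j(|F|/|\mathcal G|)^{j/2}\le(n/m)^{j/2}.$$

Our construction works for all $I$ simultaneously, so it produces at least $(m/n)^{j/2}$ distinct minima. □

# Chapter 3. Ruling out spurious critical points

In this chapter, we first show that all 2-critical points approach $\pm X^*$ when $m\gg nk$. We then study a neighborhood of $X^*$, where the difference between $k=1$ and $k\ge2$ appears.

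## 3.1 Critical points approach the solution

**Proposition 3.1.** *If $m/(nk)\to\infty$, then w.h.p. all 2-critical points have error $o(1)$, uniformly.*

*Proof.* Take any sequence of data satisfying the events of Sec. 1.2, and any 2-critical points $X=X_n$. It suffices to find a subsequence along which the error tends to zero.

*Step 1: passing to expectations.* We have $X\ne0$, since $D^2f(0)[X^*,X^*]<0$. The direction $X$ gives $\hat{\mathbb E}z^4=\hat{\mathbb E}g^2z^2$. By Cauchy–Schwarz, $\hat{\mathbb E}z^4\le\hat{\mathbb E}g^4=9+o(1)$. Lemma 1.4(i), applied to $X/\|X\|_F$, gives $\|X\|_F\le2$. Parts (i) and (ii) then give

$$\mathbb Ez^4\le\mathbb Eg^2z^2+o(1).\tag{3.1}$$

Let $w\in\operatorname{row}(X)$ be a unit vector, with set of spikes $I$. By Lemma 1.6(c,d), there is an $h$ that is $o(1)$-tame off $I$ and satisfies $a_i^T(u+h)=0$ on $I$. The direction $Z=(u+h)w^T$ is admissible, and $\hat{\mathbb E}z(Z)^8\le C$ by Lemma 1.6(b).

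By Hölder's inequality, every monomial in $Df(X)[Z]$ and $D^2f(X)[Z,Z]$ has bounded empirical moment of order $8/7$. Apply Lemma 1.4(ii), and then drop $h$ from the expectations. This gives

$$\mathbb E(z^3-g^2z)z(uw^T)=o(1),\qquad\mathbb E(3z^2-g^2)z(uw^T)^2\ge-o(1).\tag{3.2}$$

The same holds for $xv^T$ with unit $x\in\operatorname{col}(X)$.

*Step 2: the limiting equations.* Write the SVD $X=\sum_j\sigma_jx_jw_j^T$ with $\sigma_1\ge\sigma_2\ge\cdots$. Set $u_j=u^Tx_j$ and $v_j=v^Tw_j$, padding these sequences with zeros. Pass to a subsequence on which they all converge termwise and $S=\|X\|_F^2$ converges. We keep the same names for the limits, so $S\ge\sum\sigma_j^2$.

Since $\sigma_j\le2/\sqrt j$, the quantities $u^TXv$, $\|X^Tu\|^2$ and $\|Xv\|^2$ converge to

$$q=\sum\sigma_ju_jv_j,\qquad Y=\sum\sigma_j^2u_j^2,\qquad Y'=\sum\sigma_j^2v_j^2.$$

Replacing $X$ by $-X$ if needed, assume $q\ge0$. By (1.1) and its polarizations, (3.1) and (3.2) yield

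$$3S^2+6\sigma_1^4\le S+2Y+2Y'+4q^2,\tag{3.3}$$

$$(S-1+2\sigma_j^2)\sigma_ju_j=2qv_j,\tag{3.4}$$

$$\sum_j(S-1+2\sigma_j^2+2Y)c_j^2+4\Big(\sum_j\sigma_ju_jc_j\Big)^2\ge2\Big(\sum_jv_jc_j\Big)^2.\tag{3.5}$$

These hold for indices with $\sigma_j>0$ or $j=1$, and for $c$ finitely supported on such indices. They also hold with $(u,Y)$ and $(v,Y')$ exchanged.

Call $j$ *active* if $\sigma_j>0$ and $(u_j,v_j)\ne0$. By (3.4) and its counterpart, an active index satisfies $(S-1+2\sigma_j^2)\sigma_j=\pm2q$. Hence there are finitely many.

*Step 3: $q\ne0$.* Suppose $q=0$. All active indices then have $\sigma_j^2=(1-S)/2\le1/2$. Let $P$ and $P'$ be the sums of $u_j^2$ and $v_j^2$ over them. Taking $c_j=v_j$ on the active indices in (3.5) gives $PP'/2\ge P'^2$. Symmetrically, $PP'/2\ge P^2$. Thus $P=P'=0$, and so $Y=Y'=0$.

Now (3.5) with $c=(1,0,\dots)$ and (3.3) give

$$1\le(S+2\sigma_1^2)^2\le3S^2+6\sigma_1^4\le S.$$

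This forces both $S\ge1$ and $S\le1/3$, a contradiction.

*Step 4: the signs agree.* Since $q>0$, each active index has $u_j=\pm v_j$. Set $\tau_j=\pm\sigma_j$ with the same sign. Then

$$2\tau_j^3+(S-1)\tau_j=2q,\qquad q=\sum\tau_jv_j^2,\qquad Y=Y'=\sum\tau_j^2v_j^2,$$

where the sums run over active indices. The cubic has exactly one positive root $\tau$. Put $p=\sum_{\tau_j=\tau}v_j^2\in(0,1]$.

Suppose $J=\{j:\tau_j<0\}$ is nonempty. Let $r=\max_J|\tau_j|$, $p_-=\sum_Jv_j^2$ and $\mu=\sum_J|\tau_j|v_j^2$. Then $\mu\le rp_-$ and $\mu=\tau p-q$. Taking $c_j=v_j1_J(j)$ in (3.5) and dividing by $2p_-$, we obtain

$$Y+2\mu^2/p_-\ge p_-+q/r\ge\tau p/r.$$

The left side is at most $\tau^2p+3r\mu<\tau p(\tau+3r)$. Therefore $r\tau+3r^2>1$.

However, $\tau$ and $-r$ are both roots of the cubic. This gives $1-S=2(\tau^2-\tau r+r^2)$ and $q=\tau r(\tau-r)$, so $r<\tau$. Since $S\ge\tau^2+r^2$, we get

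$$1\ge3\tau^2-2\tau r+3r^2>r\tau+3r^2,$$

a contradiction. Thus $J$ is empty.

*Step 5: conclusion.* We now have $q=\tau p$ and $Y=Y'=\tau^2p$. The cubic gives $B:=1+2p=S+2\tau^2$, with $1\le B\le3$. Set $\Delta=S-\tau^2\ge0$. Using $\sigma_1\ge\tau$, (3.3) rearranges to

$$B^2(1-B/3)+2\Delta^2+(B^2/3-1)\Delta\le0.$$

If $B^2<3$, the left side is at least $\frac23-\frac18>0$. Otherwise all three terms are nonnegative, which forces $B=3$ and $\Delta=0$. Hence $S=q=1$, and $\|X-X^*\|_F^2\to S-2q+1=0$. □

## 3.2 Bounded rank

By symmetry, we may now assume that $X$ is 2-critical with $\epsilon=o(1)$. Decompose

$$D=s\,uv^T+xv^T+uw^T+N,\qquad x\perp u,\quad w\perp v,\quad N^Tu=Nv=0.$$

Here $N$ is the component normal to $\mathcal M_{\le1}$ at $X^*$. It equals $(\mathrm{Id}-uu^T)X(\mathrm{Id}-vv^T)$, so its rank is at most $k$. Set

$$\xi=a^Tx,\qquad\omega=b^Tw,\qquad e=sg+\beta\xi+\alpha\omega,\qquad\nu=z(N).$$

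Then $d=e+\nu$, and

$$Q:=\mathbb Eg^2e^2=9s^2+3\|x\|^2+3\|w\|^2,\qquad\mathbb Eg^2e\nu=0,\qquad\mathbb Eg^2\nu^2=\|N\|_F^2.$$

For any $h,h'\in\mathbb R^n$, the matrix

$$Z=(2+s)X-(u+h)u^TX-Xv(v+h')^T$$

is a sum of admissible directions. Writing $\phi=z^3-g^2z=d(d+g)(d+2g)$, we obtain

$$\hat{\mathbb E}\,\phi\,z(Z)=0,\qquad z(Z)=(2+s)d-e-e_1,\tag{3.6}$$

where $e_1=(a^Th)\big((1+s)\beta+\omega\big)+\big((1+s)\alpha+\xi\big)(b^Th')$.

**Proposition 3.2.** *Fix $k$ and suppose $m/n\to\infty$. W.h.p., every 2-critical point with $\epsilon=o(1)$ satisfies*

$$\epsilon^2\le C\,\frac{n\log^3m}{m}\big(\epsilon^2+\|N\|_*\big),$$

*where $C$ depends only on $k$.*

*Proof.* Assume $\epsilon>0$. Let $I$ collect the spikes of $x$, of $w$, and of the at most $2k$ singular vectors in a thin SVD of $N$. Then $|I|\le n/(2t)$ for large $n$. Put $\zeta=|\xi|+|\omega|$, so that $\sum_I\zeta_i^2\le4n\epsilon^2$ by Lemma 1.6(a).

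For a large constant $L$, let $J=\{i\in I:\zeta_i>LM\}$. Then $|J|M^2\le4n\epsilon^2/L^2$. By Lemma 1.6(d), choose $h,h'$, both $(6\epsilon/L)$-tame off $I$, with

$$(a_i^Th,\ b_i^Th')=\begin{cases}(-\alpha_i,-\beta_i)&i\in J,\\(0,0)&i\in I\setminus J.\end{cases}$$

We split (3.6) into three parts.

*Off $I$.* By Lemma 1.6(b), the empirical $L^8$ norms of $d$ and $e$ on $I^c$ are at most $C\epsilon$, and that of $e_1$ is at most $C\epsilon/L$. Hölder's inequality and Lemma 1.4(ii) give

$$\begin{aligned}
\hat{\mathbb E}\,\phi z(Z)1_{I^c}&\ge2\hat{\mathbb E}\,g^2d(2d-e)1_{I^c}-C\epsilon^2/L-C\epsilon^3\\
&\ge2Q+4\|N\|_F^2-C\epsilon^2/L-o(\epsilon^2).
\end{aligned}$$

Fix $L$ large enough that this is at least $\epsilon^2$.

*On $J$.* Here $z(Z)=(2+s)z$, so $\phi z(Z)=(2+s)z^2(z^2-g^2)\ge-g^4\ge-M^8$. These indices contribute at least $-4M^6n\epsilon^2/m$.

*On $I\setminus J$.* Here $e_1=0$, and we claim that

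$$\phi\,\big((2+s)d-e\big)\ge-C\big[g^2\min(d^2,g^2)+g^2e^2+e^4\big].$$

If $|d|\le4|g|$, this follows from $|\phi|\le30g^2|d|$. Otherwise $\phi/d^3\in[\frac38,\frac{15}8]$, and it follows from $(2+s)d^4-d^3e\ge-e^4$.

Next, use $\min(d^2,g^2)\le2e^2+2|g||\nu|$, together with $|e|\le\epsilon|g|+M\zeta$ and $\zeta\le LM$. The bracket is then at most

$$C\big(\epsilon^2g^4+M^6\zeta^2+M^6|\nu|\big).$$

We have $\hat{\mathbb E}g^41_I=o(1)$ by Cauchy–Schwarz, and $\sum_I|\nu_i|\le2n\|N\|_*$ by (1.2). Adding the three parts proves the claim. □

*Proof of Thms. 1.1(b) and 1.3(b).* By Prop. 3.1, Prop. 3.2 applies to every 2-critical point, up to sign. If $m\ge Cn\log^3n$ with $C$ large, we can absorb the term $\epsilon^2$ on the right to get

$$\epsilon^2\le C'\frac{n\log^3m}m\|N\|_*.$$

If $k=1$, then $N=xw^T/(1+s)$, so $\|N\|_*\le\epsilon^2$. For $C$ large this forces $\epsilon=0$. If $k\ge2$, then $\|N\|_*\le\sqrt k\,\epsilon$, which gives the bound in Thm. 1.3(b). □

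## 3.3 The sharp constant

Now let $k\le n$ be arbitrary and $m\ge(\frac12+\delta)n^2\log^2n$. For large $n$, the quantity $\gamma=n^2\log^2m/m$ is at most a constant smaller than $8$.

We use two results from [13, Thms. 5.44 and 5.62].

- Take $m$ independent vectors in $\mathbb R^p$ of norm at most $K$, with common second moment $\Sigma$. With probability at least $1-pe^{-cr^2}$, their empirical second moment is within $\max(\|\Sigma\|_{op}^{1/2}\kappa,\kappa^2)$ of $\Sigma$ in operator norm, where $\kappa=rK/\sqrt m$.
- Take independent unit vectors $\theta_1,\dots,\theta_h\in\mathbb R^p$ with second moment $\mathrm{Id}/p$, where $h\le p$. Their Gram matrix $\Gamma$ satisfies

$$\mathbb E\|\Gamma-\mathrm{Id}\|_{op}\le C\Big(\log h\cdot\mathbb E\max_i\sum_{l\ne i}\langle\theta_i,\theta_l\rangle^2\Big)^{1/2}.$$

**Lemma 3.3.** *W.h.p., uniformly over all matrices $D$,*

$$\hat{\mathbb E}e^4\le C\epsilon^4,\qquad\hat{\mathbb E}g^2de=Q+o(\epsilon^2),\qquad\hat{\mathbb E}g^2d^2\le\mathbb Eg^2d^2+\gamma\|N\|_F^2+o(\epsilon^2).$$

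*Proof.* Condition on the $\beta_i$. By Chevet's inequality [14, Sec. 8.7] and Gaussian concentration, the map $x\mapsto(\beta_ia_i^Tx)_i$ has $\ell_2\to\ell_4$ norm at most $C(m^{1/4}+M\sqrt n)$ w.h.p. Thus $\hat{\mathbb E}(\beta\xi)^4\le C(1+\gamma)\|x\|^4$. Treating $\alpha\omega$ in the same way proves the first claim.

Let $R=m/n^2$ and $H=\{i:|g_i|>R^{1/5}\}$. Apply the first cited result to the vectors $g_i\,a_i\otimes b_i$, set to zero when $i\in H$ or $\|a_i\|\|b_i\|>2n$. With $r=C\sqrt{\log n}$, we have $\kappa\le CR^{-3/10}\sqrt{\log n}=o(1)$. By Cauchy–Schwarz, the truncation changes the second moment by $o(1)$. Hence

$$\hat{\mathbb E}g^2d^21_{H^c}=\mathbb Eg^2d^2+o(\epsilon^2),$$

and polarization gives $\hat{\mathbb E}g^2de1_{H^c}=Q+o(\epsilon^2)$.

The expected size of $H$ is at most $n^2Re^{-R^{1/5}}$, so $|H|\le n^2/\log^4n$ w.h.p. Condition on all $(\alpha_i,\beta_i)$, and apply the second cited result to the normalized vectors $\tilde a_i\otimes\tilde b_i$, $i\in H$. Their largest squared pairwise inner product has mean $O(\log^2n/n^2)$. Thus $\|\Gamma-\mathrm{Id}\|_{op}=o(1)$ w.h.p., and

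$$\hat{\mathbb E}g^2\nu^21_H\le(1+o(1))\frac{n^2\max_ig_i^2}m\|N\|_F^2=(\gamma+o(1))\|N\|_F^2.$$

Finally, $\hat{\mathbb E}g^2e^21_H\le(\hat{\mathbb E}e^4\cdot\hat{\mathbb E}g^41_H)^{1/2}=o(\epsilon^2)$. The cross terms on $H$ are then $o(\epsilon^2)$ by Cauchy–Schwarz. □

*Proof of Thm. 1.2(b).* By Prop. 3.1, it suffices to exclude 2-critical points with $0<\epsilon=o(1)$. Taking $h=h'=0$ in (3.6) gives

$$(2+s)\hat{\mathbb E}\phi d=\hat{\mathbb E}\phi e.$$

Fix a small $\eta>0$ and set $c_\eta=\frac9{4(1-\eta)}-2$, which tends to $\frac14$ as $\eta\to0$. Completing the square shows that $(d+g)(d+2g)\ge\eta d^2-c_\eta g^2$. When $|d|\le\eta|g|$, we have the better lower bound $\eta d^2+(2-3\eta)g^2$. Therefore

$$\phi d\ge\eta d^4-c_\eta g^2d^2+(2-3\eta+c_\eta)g^2d^21_{|d|\le\eta|g|}.$$

Averaging, and using Cor. 1.5 and Lemma 3.3, we obtain

$$\hat{\mathbb E}\phi d\ge\eta\hat{\mathbb E}d^4+(2-3\eta)(Q+\|N\|_F^2)-c_\eta\gamma\|N\|_F^2-o(\epsilon^2).$$

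On the other side, $\phi e=2g^2de+3gd^2e+d^3e$. Lemma 3.3 and the inequalities of Hölder and Young give

$$\begin{aligned}
\hat{\mathbb E}\phi e&\le2Q+o(\epsilon^2)+C\epsilon^2(\hat{\mathbb E}d^4)^{1/4}+C\epsilon(\hat{\mathbb E}d^4)^{3/4}\\
&\le2Q+\eta\hat{\mathbb E}d^4+o(\epsilon^2).
\end{aligned}$$

Combining the two bounds,

$$0\ge(2-6\eta)Q+2(2-3\eta-c_\eta\gamma)\|N\|_F^2-o(\epsilon^2).$$

Since $\gamma$ stays below a constant smaller than $8$, both coefficients are bounded below by a positive constant when $\eta$ is small. This contradicts $Q+\|N\|_F^2\ge\epsilon^2>0$. □

# Chapter 4. Conclusions and future directions

For a rank-one signal and $m$ phaseless rank-one Gaussian measurements, with $2nk\le m\le n^{O(1)}$, we found the following.

- The threshold for a benign landscape has order $n\log^3n$ at the correct rank. It is $\frac12n^2\log^2n$ at every larger rank (Thms. 1.1 and 1.2).
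- For fixed $k\ge2$ and $Cn\log^3n\le m\le cn^2$, there are at least $(m/n)^{cn^2/m}$ spurious local minima. Their largest error lies between $cn/m$ and $Cn\log^3n/m$ (Thm. 1.3).
- The difference comes from the normal component $N$ in Prop. 3.2. It is quadratic in the error when $X^*$ is a smooth point of the variety, and can be linear when $X^*$ is singular.

Some questions remain open.

- Our results are asymptotic existence statements. They do not certify the particular point found at $n=20$ in [4]. How likely is randomly initialized gradient descent to reach a spurious minimum?
- Prop. 3.1 requires $m\gg nk$. When $k=n/2$ and $m=5n^2$, are there spurious local minima whose error stays bounded away from zero?
- Can the logarithmic gap in Thm. 1.3 be closed, and what happens for signals of higher rank?
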